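# A size-independent threshold for the suppression of chaos by white-noise input in sigmoidal rate networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fluctuating input suppresses chaos in randomly wired firing-rate networks and pushes their Lyapunov exponents toward $-1/\tau$. We ask whether a network can be wired to resist this effect. We consider continuous-time networks with a sigmoidal transfer function bounded by one, no self-couplings, and an otherwise arbitrary coupling matrix $J$. Each neuron receives independent white noise of strength $\sigma$.

We prove that if $\sigma\ge 15\|J\|$, then responses to a repeated input converge in mean square, at a rate that depends neither on network size nor on the steepness of the sigmoid. For small $\|J\|/\sigma$, the entire Lyapunov spectrum lies within $(2/\sqrt\pi+o(1))\|J\|/(\sigma\tau)$ of $-1/\tau$, and this constant is optimal. Conversely, for strong coupling, a pair of $\tanh$ neurons remains chaotic under input proportional to its coupling. The input that silences chaos in every $\tanh$ network of large norm $g$ is therefore of order $g$. For discrete-time $\tanh$ networks with step $\Delta t=\tau$, we show that it is of order $g^2$.

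## I. Summary for Kids

Picture a hall full of people passing whispers to each other. One small slip can grow until everybody is saying something different. That is chaos. Now give every person headphones that play their own loud crackle. People can only hear a whisper in the short moments when their crackle is quiet, so slips die out.

Could a clever crowd beat the headphones? A million people might team up to keep a few good listeners ready at all times. We show that this does not work in our model. To help you, the others must find out what you are hearing, and their own crackle gets in the way. One volume setting is enough, however large the crowd.

## II. Introduction

Randomly connected rate networks become chaotic at strong coupling [1], and time-varying input can restore stability [2–4]. Engelken, Wolf and Abbott [5] computed full Lyapunov spectra of such networks under white-noise input. They found that the entropy rate and the attractor dimension fall to zero, and that all exponents move toward the leak rate $-1/\tau$. They also applied their method to trained networks, whose couplings are not random, and found that time discretization strongly changes the spectrum.

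Taken together, these observations raise a question. Is the collapse of the spectrum a property of random wiring, or is it forced on every network? Specifically, if only the norm of the coupling matrix is bounded, can a large and carefully wired network stay chaotic under arbitrarily strong input?

There are two reasons to think that it could. First, input suppresses chaos by saturating neurons, but in a large network some neurons are always near threshold. The instantaneous Jacobian need never be contracting, and a perturbation might survive by moving among these neurons. Second, a neuron can receive a recurrent current as large as $\sqrt N\|J\|$. The network thus has enough power to overrule the input to selected neurons and hold them at threshold.

Here we show that neither strategy succeeds for sigmoidal networks without self-couplings under independent white noise. In continuous time, an input proportional to $\|J\|$ always suffices. Up to a constant factor, no strongly coupled $\tanh$ network resists better than a single pair of neurons. In discrete time, large networks do better by a full power of the coupling.

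## III. Model

We measure time in units of $\tau$ and study the driven network of Ref. [5],

$$
dh_i=\Big[-h_i+\sum_{j=1}^N J_{ij}\phi(h_j)+I_i(t)\Big]dt+\sigma\,dW_i . \tag{1}
$$

The $W_i$ are independent Brownian motions, $\sigma>0$, and $I$ is any continuous deterministic signal. We make two assumptions throughout.

1. The real matrix $J$ has $J_{ii}=0$. Its operator norm is denoted $\|J\|$.
2. The function $\phi$ is smooth and nondecreasing, with $|\phi|\le1$ and bounded derivative.

The bound on $\phi'$ enters none of the constants in our results.

Write $y_j(t)=\phi'(h_j(t))$ for the gains and $Y=\mathrm{diag}(y_j)$. For a frozen input, the long-term Jacobian $M_t=\partial h(t)/\partial h(0)$ obeys

$$
\dot M=(-1+JY)M .
$$

Lyapunov exponents always refer to $I=0$. The network then has a unique stationary distribution, and its exponents $\lambda_1\ge\dots\ge\lambda_N$ satisfy

$$
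\lambda_1=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|M_t\|,\qquad
-\lambda_N=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|M_t^{-1}\| .
$$

These limits are taken at fixed $N$ and $J$. As in Ref. [5], the entropy rate $H$ is the sum of the positive exponents, and $D$ is the Kaplan–Yorke dimension. Both vanish when $\lambda_1<0$.

## IV. Suppression of chaos for arbitrary connectivity

**Theorem 1.** *Under assumptions 1 and 2, suppose that $\sigma\ge15\|J\|$. Any two solutions of Eq. (1) with the same input and deterministic initial states satisfy*

$$
\big(\mathbb E\,|h(t)-h'(t)|^2\big)^{1/2}\le 25\,e^{-t/4}\,|h(0)-h'(0)|\qquad(t\ge0). \tag{2}
$$

*For $I=0$ we have $\lambda_1\le-1/4$, and hence $H=D=0$.*

The proof deals with the two strategies of Sec. II in turn.

### A neuron cannot be held at threshold

To hold neuron $j$ at threshold, the network must know where $h_j$ is. It can learn this only through the outgoing currents $J_{ij}\phi(h_j)$. Their total power is at most $\|J\|^2$, and each is masked by fresh noise on arrival. In Appendix A we turn this into a bound on the expected future gain of a neuron, given the entire past of the network. The bound holds however large the incoming current is.

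### A perturbation cannot follow the unsaturated neurons

A perturbation is determined by the past, so it cannot anticipate which neurons will be near threshold next. In Appendix B we use this to bound multiplication by a single gain $y_j$, in a mean-square norm that involves a fractional derivative in time. In that norm $J$ acts with its ordinary operator norm. No maximum over neurons is taken inside an expectation, which is why $N$ drops out.

## V. Collapse of the full Lyapunov spectrum

The same estimates control both ends of the spectrum. Define

$$
\Lambda(\epsilon)=\sup\ \max_i|\lambda_i+1| ,
$$

where the supremum is over all $N$, $J$, $\phi$ and $\sigma$ that satisfy assumptions 1 and 2 and $\|J\|\le\epsilon\sigma$.

**Theorem 2.** *For every $\epsilon>0$, we have $\Lambda(\epsilon)\le20\epsilon+3600\epsilon^2$. Moreover,*

$$
\lim_{\epsilon\to0}\frac{\Lambda(\epsilon)}{\epsilon}=\frac2{\sqrt\pi}. \tag{3}
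$$

*The limit is unchanged if the supremum is restricted to two $\tanh$ neurons.*

The collapse onto $-1/\tau$ seen in Ref. [5] therefore occurs for every connectivity in our class, uniformly in size. The constant in Eq. (3) has a simple meaning: $2/(\sqrt\pi\sigma)$ is the mean gain of an uncoupled neuron with a steep sigmoid. To leading order, no wiring does better than multiplying this gain by $\|J\|$. The proof is in Appendix C.

## VI. Chaos persists at input strengths proportional to the coupling

**Theorem 3.** *Let $\phi=\tanh$ and $J=g\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. There is a constant $C$ such that $\lambda_1>0$ whenever $\sigma\ge C$ and $g\ge C\sigma$.*

This excitatory–inhibitory pair oscillates, and each threshold crossing shears the tangent space. The two neurons shear in different directions. We show in Appendix D that no distribution of tangent directions is compatible with both shears and with $\lambda_1\le0$. Uncoupled copies of the pair give networks of any even size with extensive $H$ and $D$.

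Let $\sigma_*(g)$ be the supremum of the input strengths at which some $\tanh$ network, of any size, with $J_{ii}=0$ and $\|J\|\le g$, has $\lambda_1>0$. Theorems 1 and 3 give

$$
g/C\le\sigma_*(g)\le15\,g\qquad\text{for } g\ge C^2 . \tag{4}
$$

## VII. Threshold in discrete-time networks

We finally consider the step size $\Delta t=\tau$ of Ref. [5],

$$
h(t+1)=J\tanh h(t)+\sigma\,\xi(t), \tag{5}
$$

with independent standard Gaussian vectors $\xi(t)$.

**Theorem 4.** *Every network (5) satisfies $\lambda_1\le\frac12\log(0.54\,\|J\|^2/\sigma)$. There is a constant $C'$ such that, for all $\sigma\ge4$ and $0<g\le\sigma$, some network (5) with $J_{ii}=0$, $\|J\|=g$ and $N<4\sigma$ satisfies*

$$
\lambda_1\ge\tfrac12\log(g^2/\sigma)-C' .
$$

The discrete-time analogue of $\sigma_*(g)$ is therefore of order $g^2$ for large $g$. The proof is in Appendix E.

In both models, a fraction of order $1/\sigma$ of the neurons is unsaturated. In the map, such a neuron transmits for a whole time step. In continuous time, strong input carries it through threshold quickly. Saturation alone thus does not explain the linear law (4).

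## VIII. Discussion

### A. Summary

For sigmoidal networks without self-couplings, suppression of chaos by independent white noise requires no randomness in the wiring. The necessary input is set by $\|J\|$, and not by the number of neurons or their steepness. The result applies to trained networks in this class as much as to random ones.

### B. Relation to previous work

Mean-field theory gives the transition for large Gaussian networks in discrete time [2] and in continuous time [4]. It has recently been extended to the full spectrum of random networks [6, 7]. The upper bound in Theorem 4 is an elementary counterpart of the formula in Ref. [2].

For general $J$, the standard sufficient condition for stability is $\|J\|\sup\phi'<1$ [8], which makes no use of the input. Flandoli, Gess and Scheutzow [9] proved that large noise gives $\lambda_1<0$ for a class of dissipative drifts in fixed dimension. They average the largest instantaneous expansion rate, which in general gives a threshold that grows with $N$. Common input has been analyzed for row-balanced connectivity [10] and for balanced random networks [11].

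That white noise yields estimates free of derivatives of the drift is the theme of regularization by noise; see Davie [12]. The quantitative flow estimates of Ling and Scheutzow [13] have constants that depend on dimension. The infinite-dimensional uniqueness theorem of Ref. [14] assumes a drift that is bounded in Hilbert norm, whereas $|J\phi|$ can grow like $\sqrt N$. To our knowledge, no bound like Eq. (2), uniform in both size and steepness, was previously available.

Our proofs borrow several ideas. That a noisy channel limits feedback control is familiar from control theory [15]. Appendix A uses Moser's iteration [16], and the factorization in Appendix B is in the spirit of Kato [17]. Appendix D follows the Fisher-information method of Bedrossian, Blumenthal and Punshon-Smith [18]. Noise-induced chaos in planar oscillators is known [19, 20]. The point of Theorem 3 is its uniformity as $\sigma\to\infty$, where the rescaled drift becomes discontinuous.

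### C. Outlook

We have not determined the best constants in Eq. (4), and $C$ is not explicit. The crossover between orders $g$ and $g^2$ for $0<\Delta t<\tau$ remains open. Our arguments do not cover correlated or temporally smooth noise, or unbounded transfer functions. They give no size-independent threshold for balanced networks whose norm grows with $N$.

## Appendix: Overview

Appendix A bounds the expected gain of one neuron. Appendix B bounds the tangent dynamics and proves Theorem 1. Appendices C, D and E prove Theorems 2, 3 and 4. In Appendices A–C, $\epsilon$ is any positive number with $\|J\|\le\epsilon\sigma$, and $\mathcal F_t$ is the filtration of the noise.

## Appendix A: Expected gain of a single neuron

Put $s_t^2=\sigma^2(1-e^{-2t})/2$.

**Lemma 1.** *For every initial state, signal and neuron $j$, and all $q\ge1$ and $R,r>0$,*

$$
\mathbb E\,y_j(R+r)\le 2\,(2\pi s_R^2)^{-\frac{q-1}{2q}}\,(\sigma^2r)^{-\frac1{2q}}\exp\!\big[r+\tfrac12q\epsilon^2(R+3r)\big]. \tag{A1}
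$$

*Proof.* **Removing the output of neuron $j$.** Let $\mathbb E_0$ refer to the network in which column $j$ of $J$ is set to zero. Let $B=(W_i)_{i\ne j}$, with filtration $\mathcal B_t$. In that network the other neurons are $\mathcal B_t$-adapted, and

$$
h_j=m+U,\qquad U_t=\sigma\int_0^te^{-(t-s)}dW_j(s).
$$

Here $m$ is $\mathcal B_t$-adapted, and $U$ is independent of $B$. By Girsanov's theorem, the law of the original network has density

$$
Z_t=\exp\Big(\int_0^t\zeta\cdot dB-\tfrac12\int_0^t|\zeta|^2ds\Big),\qquad \zeta_i=\sigma^{-1}J_{ij}\,\phi(m+U).
$$

There is no $dW_j$ term because $J_{jj}=0$. Also $|\zeta|\le\epsilon$.

For each fixed path $U$, the process $Z$ is an exponential $\mathcal B_t$-martingale. Hence, for $a\ge1$,

$$
\mathbb E_0\big[Z_{t+\delta}^a\mid\mathcal B_t,U\big]^{1/a}\le e^{a\epsilon^2\delta/2}Z_t . \tag{A2}
$$

Let $n_t$ be the $\mathcal N(0,s_t^2)$ density, and define the random function

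$$
\rho_t(x)=n_t(x)\,\mathbb E_0[Z_t\mid\mathcal B_t,\ U_t=x].
$$

We have $\mathbb E\,y_j(t)=\mathbb E_0\int\rho_t(x)\phi'(x+m_t)\,dx$. With $\|\cdot\|_a$ the $L^a(\mathbb R)$ norm and $1/a+1/a'=1$, this gives

$$
\mathbb E\,y_j(t)\le\|\phi'\|_{a'}\ \mathbb E_0\|\rho_t\|_a , \tag{A3}
$$

whatever the size of $m_t$.

**One smoothing step.** Let $P_\delta\rho(x)=\int n_\delta(x-e^{-\delta}x')\rho(x')\,dx'$. Apply Minkowski's inequality to the average over paths $U$. Then Eq. (A2) and the Markov property of $U$ give

$$
\mathbb E_0\big[\rho_{t+\delta}(x)^a\mid\mathcal B_t\big]^{1/a}\le e^{a\epsilon^2\delta/2}\,P_\delta\rho_t(x).
$$

Integrating the $a$th power over $x$ and using Jensen's inequality, we obtain

$$
\mathbb E_0\|\rho_{t+\delta}\|_a\le e^{a\epsilon^2\delta/2}\,\mathbb E_0\|P_\delta\rho_t\|_a .
$$

At $t=0$, where $\rho_0$ is a point mass, this yields

$$
\mathbb E_0\|\rho_R\|_q\le e^{q\epsilon^2R/2}(2\pi s_R^2)^{-(q-1)/2q}.
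$$

For $a\ge2$, Young's inequality and $s_\delta^2\ge\sigma^2\delta e^{-\delta}$ give

$$
\|P_\delta\rho\|_a\le e^{\delta(1-2/a)}(2\pi s_\delta^2)^{-1/2a}\|\rho\|_{a/2}\le e^{\delta}(2\pi\sigma^2\delta)^{-1/2a}\|\rho\|_{a/2}.
$$

**Iteration.** Starting at time $R$, take successive steps with $a_n=2^nq$ and $\delta_n=3r\,4^{-n}$, for $n\ge1$. Then

$$
\sum\delta_n=r,\qquad\sum a_n\delta_n=3qr,\qquad
\prod(2\pi\sigma^2\delta_n)^{-1/2a_n}=\Big(\frac{16}{6\pi\sigma^2r}\Big)^{1/2q}\le(\sigma^2r)^{-1/2q}.
$$

Apply Eq. (A3) after $n$ steps and let $n\to\infty$. The function $\mathbb E\,y_j(t)$ is continuous, and $\|\phi'\|_{a_n'}\to\|\phi'\|_1\le2$. This proves Eq. (A1). ∎

By the Markov property, Lemma 1 can be applied to any final stretch of an interval $[s,s+t]$. This gives

$$
\mathbb E[y_j(s+t)\mid\mathcal F_s]\le p(t):=\frac\alpha\sigma\big(t^{-1/2}+\gamma\big) \tag{A4}
$$

with either of the following choices.

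**(a)** For every $\epsilon$, we may take $\alpha=2\sqrt e$ and $\gamma=\sqrt{2+3\epsilon^2}$. Use $q=1$ on a stretch of length $\min(t,\gamma^{-2})$, and let $R\to0$.

**(b)** For $\epsilon\le1/15$, we may take $\alpha=1.02$ and $\gamma=\sqrt3$. Use a stretch of length $t'=\min(t,1)$, with $q=20$, $r=t'/20$ and $R=19t'/20$. Since $s_R^2\ge\sigma^2/(2+1/R)$, the right side of Eq. (A1) is at most

$$
\frac2\sigma\Big(\frac{20}{38\pi}\Big)^{19/40}20^{1/40}\,e^{1/20+11/225}\sqrt{2+1/t'}\ \le\ \frac{1.02}\sigma\sqrt{2+1/t'} .
$$

Finally, the choice $q=1/\epsilon$, $r=\epsilon$, $R=\epsilon^{-1/4}$ gives, as $\epsilon\to0$,

$$
\mathbb E[y_j(s+t)\mid\mathcal F_s]\le\bar p:=\frac{2+o(1)}{\sqrt\pi\,\sigma}\qquad\text{for } t\ge t_0:=\epsilon^{-1/4}+\epsilon . \tag{A5}
$$

The $o(1)$ term depends only on $\epsilon$.

## Appendix B: Mean-square growth of tangent vectors

Let $A$ be a fixed matrix with $\|A\|\le\epsilon\sigma$. The solution of $\dot u=AYu$ with $u(0)=v$ is $u=\sum_{n\ge0}u_n$, where

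$$
u_0=v,\qquad u_{n+1}(t)=A\int_0^tY(s)u_n(s)\,ds .
$$

**Lemma 2.** *If Eq. (A4) holds, then for all $\beta>0$, $n\ge0$ and $t\ge0$,*

$$
\big(\mathbb E|u_n(t)|^2\big)^{1/2}\le e^{\beta t}\varrho^{\,n}|v|,\qquad
\varrho=2\alpha\epsilon\Big(\frac{4.111}{\sqrt\beta}+\frac\gamma\beta\Big). \tag{B1}
$$

*Proof.* All time integrals and convolutions are on $(0,\infty)$. Define

$$
k(t)=\frac{t^{-1/3}e^{-\beta t}}{\Gamma(2/3)},\qquad
\tilde k(t)=\frac{t^{-2/3}e^{-\beta t}}{\Gamma(1/3)},\qquad b=\int k\,p .
$$

Then $k*\tilde k=e^{-\beta t}$ and $\int k=\beta^{-2/3}$. Since $\Gamma(1/6)/\Gamma(2/3)<4.111$, we have $2\beta^{-1/3}b\|A\|\le\varrho$.

**Two scalar inequalities.** Let $y$ be one of the gains. For progressively measurable scalar processes $f$ and $w$, we claim that

$$
\mathbb E\int y\,(k*f)^2\le\beta^{-2/3}b\ \mathbb E\int f^2, \tag{B2}
$$

$$
\mathbb E\int\big(\tilde k*(yw)\big)^2\le4b\ \mathbb E\int y\,w^2 . \tag{B3}
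$$

For Eq. (B2), the Cauchy–Schwarz inequality gives

$$
(k*f)(t)^2\le\beta^{-2/3}\int_0^tk(t-s)f(s)^2ds .
$$

Multiply by $y(t)$, condition on $\mathcal F_s$, and use Eq. (A4).

For Eq. (B3), we may assume by monotone convergence that $w$ is nonnegative, bounded and supported in a bounded time interval. Put $z=yw$ and $Q=\mathbb E\int z\,(k*z)$, which is finite. The beta integral gives

$$
\int_0^\infty\tilde k(r)\tilde k(r+t)\,dr\le\frac{e^{-\beta t}}{\Gamma(1/3)^2}\int_0^\infty r^{-2/3}(r+t)^{-2/3}dr=k(t).
$$

So the left side of Eq. (B3) is at most $2Q$. By Cauchy–Schwarz,

$$
Q^2\le\mathbb E\!\int y\,w^2\ \cdot\ \mathbb E\!\int y\,(k*z)^2 .
$$

The last factor equals

$$
2\,\mathbb E\iiint_{s<s'<t}z(s)z(s')\,k(t-s)\,k(t-s')\,y(t)\ ds\,ds'\,dt .
$$

As $k$ is decreasing, we can replace $k(t-s)$ by $k(s'-s)$. Conditioning on $\mathcal F_{s'}$ and integrating over $t$ then bounds this factor by $2bQ$. Hence $Q\le2b\,\mathbb E\int yw^2$, which proves Eq. (B3).

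**Closing the loop.** Put $w_n=e^{-\beta t}u_n$. Then

$$
w_{n+1}=k*f_{n+1},\qquad f_{n+1}=A\big[\tilde k*(Yw_n)\big].
$$

Let $E_n=\sum_j\mathbb E\int y_jw_{n,j}^2$. Applying Eqs. (B3) and (B2) to each coordinate gives

$$
\mathbb E\int|f_{n+1}|^2\le4b\|A\|^2E_n,\qquad E_{n+1}\le\varrho^2E_n .
$$

Direct calculation shows that $e^{-2\beta t}\le0.68\,\beta^{-1/3}k(t)$ and $\int k^2\le1.16\,\beta^{-1/3}$. The first bound gives $E_0\le0.68\,\beta^{-1/3}b|v|^2$. The second gives, for $n\ge1$,

$$
\mathbb E|w_n(t)|^2\le\int k^2\cdot\mathbb E\int|f_n|^2\le1.16\cdot0.68\,\varrho^{2n}|v|^2\le\varrho^{2n}|v|^2 .
$$

The case $n=0$ is immediate. ∎

*Proof of Theorem 1.* Take $A=J$, so that $u=e^tM_tv$. Choice (b) with $\epsilon=1/15$ and $\beta=3/4$ gives $\varrho\le0.96$. Summing Eq. (B1) over $n$ yields

$$
\big(\mathbb E|M_tv|^2\big)^{1/2}\le25\,e^{-t/4}|v|
$$

for every initial state. Integrating along the segment from $h'(0)$ to $h(0)$ proves Eq. (2). Summing the squared bound over a basis of vectors $v$ and using Jensen's inequality gives $\lambda_1\le-1/4$. ∎

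## Appendix C: Width of the Lyapunov spectrum

**Both ends of the spectrum.** Suppose that solutions of $\dot u=AYu$ grow in root mean square at a rate of at most $\beta>0$, both for $A=J$ and for $A=-J^\top$. The first case gives $\lambda_1+1\le\beta$.

For the second, put $x(t)=e^{-t}M_t^{-\top}v$. Then $u=J^\top x$ solves $\dot u=-J^\top Yu$, and $\dot x=-Yu$. Since $Y$ is bounded, $x$ also grows at a rate of at most $\beta$. Hence $\lambda_N+1\ge-\beta$, and so $|\lambda_i+1|\le\beta$ for all $i$.

With choice (a),

$$
\varrho\le\frac{28\epsilon}{\sqrt\beta}+\frac{10\epsilon+12\epsilon^2}\beta .
$$

For $\beta=20\epsilon+3600\epsilon^2$ this is at most $28/60+1/2<1$. The first claim of Theorem 2 follows from Lemma 2.

**Upper bound in Eq. (3).** Let $T=\epsilon^{-1/2}$. Lemma 2 with $\beta=1/T$ gives $\varrho=O(\sqrt\epsilon)$. The terms $n\ge2$ therefore contribute $O(\epsilon)|v|$ to the root mean square of $u(T)$.

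For the term $n=1$, put $L_j=\int_0^Ty_j$, so that

$$
\mathbb E|u_1(T)|^2\le\|A\|^2\sum_jv_j^2\,\mathbb EL_j^2 .
$$

By Eqs. (A4) and (A5), the conditional mean gain at lag $t$ is at most $\hat p(t)=\bar p+p(t)\mathbf 1_{t\le t_0}$. Put $\ell=\int_0^{t_0}p$, which is $O(\epsilon^{-1/4})/\sigma=o(\bar pT)$. Then

$$
\mathbb EL_j^2\le2\iint_{s+t<T}\hat p(s)\hat p(t)\,ds\,dt\le(\bar pT+2\ell)^2 .
$$

Altogether, uniformly in the initial state,

$$
\big(\mathbb E|u(T)|^2\big)^{1/2}\le\Big[1+\Big(\frac2{\sqrt\pi}+o(1)\Big)\epsilon T\Big]|v| .
$$

Iterating with the Markov property gives a growth rate of at most $(2/\sqrt\pi+o(1))\epsilon$ for both choices of $A$.

**Lower bound in Eq. (3).** Take $\phi=\tanh$, $N=2$ and $J_{12}=J_{21}=\epsilon\sigma$. If $v$ has positive components, then both components of $u=e^tM_tv$ increase. Over any window of length $T$, their sum is multiplied by at least $1+\epsilon\sigma\min_jL_j$, where $L_j$ is the integral of $y_j$ over the window. Therefore

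$$
\lambda_1+1\ge T^{-1}\,\mathbb E\log\big(1+\epsilon\sigma\min_jL_j\big).
$$

In the stationary state $|h_j-U_j|\le\epsilon\sigma$, where $U_j$ is a stationary Ornstein–Uhlenbeck process of variance $\sigma^2/2$. Fix $\sigma$, let $\epsilon\to0$, and then let $T\to\infty$. The ergodic theorem gives

$$
\liminf_{\epsilon\to0}\frac{\lambda_1+1}\epsilon\ge\sigma\,\mathbb E\,\mathrm{sech}^2U_1 .
$$

The right side tends to $2/\sqrt\pi$ as $\sigma\to\infty$. This completes the proof of Theorem 2. ∎

## Appendix D: Chaos in the excitatory–inhibitory pair

Put $x=h/\sigma$, $K=g/\sigma$ and $\psi(s)=\tanh(\sigma s)$. Then

$$
dx=(-x+KG)\,dt+dW,\qquad G=(\psi(x_2),-\psi(x_1)).
$$

The angle $\theta$ and the length of a tangent vector $v$ obey

$$
\dot\theta=K\Theta,\qquad \frac{d}{dt}\log|v|=-1-\frac K2\partial_\theta\Theta,\qquad
\Theta=-\psi'(x_1)\cos^2\theta-\psi'(x_2)\sin^2\theta .
$$

Suppose that Theorem 3 fails. Then there is a sequence of parameters with $\sigma\to\infty$, $K\to\infty$ and $\lambda_1\le0$.

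**Bounded Fisher information.** For each member of the sequence, add independent white noise of strength $\eta\in(0,1]$ to $\theta$. The process $(x,\theta)$ is then elliptic and has a smooth positive stationary density $\mu$. Let $\ell_\eta$ be the $\mu$-average of $-1-\frac K2\partial_\theta\Theta$.

Every weak limit of $\mu$ as $\eta\to0$ is stationary for the original process, so $\limsup_{\eta\to0}\ell_\eta\le\lambda_1$. Fix $\eta$ with $\ell_\eta\le1/4$.

Let $F$ be the drift of $(x,\theta)$ and $\mathcal L^*$ its Fokker–Planck operator. Since $\mathcal L^*\mu=0$,

$$
\mathcal L^*(\mu\log\mu)=\frac{|\nabla_x\mu|^2+\eta^2(\partial_\theta\mu)^2}{2\mu}+\mu\,\mathrm{div}F .
$$

The drift is a bounded perturbation of an Ornstein–Uhlenbeck drift, so $\mu\log\mu$ is integrable. Integrate against a cutoff in $x$, and then remove the cutoff. Using $\mathrm{div}F=-2+K\partial_\theta\Theta$, we obtain

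$$
\int\frac{|\nabla_x\mu|^2}{\mu}\le8+4\ell_\eta\le9 . \tag{D1}
$$

**Compactness.** The function $\sum_i\sigma^{-1}\log\cosh(\sigma x_i)$ is conserved by $G$. Stationarity and Eq. (D1) therefore give

$$
\sum_i\int x_i\psi(x_i)\,\mu=\tfrac12\sum_i\int\psi'(x_i)\,\mu=-\tfrac12\sum_i\int\psi(x_i)\,\partial_i\mu\le3 .
$$

Since $s\psi(s)\ge|s|-1/\sigma$, the measures $\mu$ are tight.

For a trigonometric polynomial $f$, put $m_f(x)=\int f(\theta)\mu(x,\theta)\,d\theta$. Then

$$
|\nabla m_f|\le\|f\|_\infty\,m_1^{1/2}\Big(\int\frac{|\nabla_x\mu|^2}\mu\,d\theta\Big)^{1/2}.
$$

By Eq. (D1), $m_1$ is bounded in $W^{1,1}(\mathbb R^2)$, and hence in $L^2$. Hölder's inequality then shows that each $m_f$ is bounded in $W^{1,4/3}(\mathbb R^2)$.

Along a subsequence, every $m_f$ converges weakly in that space, and strongly in $L^1_{\rm loc}$, to a limit $\bar m_f$ that is linear in $f$. Tightness gives $\int\bar m_1=1$. Restrictions of $m_f$ to lines parallel to an axis are uniformly Hölder continuous in the position of the line, with values in $L^{4/3}$. It follows that $\psi'(x_i)m_f\to2\delta(x_i)\bar m_f$ as distributions.

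**The limiting equation.** Test stationarity against $\chi(x)f(\theta)$ with $\chi\in C_c^\infty$, and divide by $K$. The leak and noise terms vanish in the limit. With the divergence-free field $\bar G=(\mathrm{sgn}\,x_2,-\mathrm{sgn}\,x_1)$, we are left with

$$
\bar G\cdot\nabla\bar m_f+2\delta(x_1)\,\bar m_{f'\cos^2\theta}+2\delta(x_2)\,\bar m_{f'\sin^2\theta}=0 .
$$

The three terms are mutually singular measures, so each of them vanishes, for every $f$.

The first term shows that, within each quadrant, every $\bar m_f$ depends only on $|x_1|+|x_2|$. Such a function is zero everywhere if its trace on one axis is zero. The other two terms thus imply

$$
\bar m_{f'\cos^2\theta}=\bar m_{f'\sin^2\theta}=0\qquad\text{for every } f .
$$

Choose $f_\pm$ with $f_\pm'=\pm2\cos2\theta-\cos4\theta$. Then $f_+'\cos^2\theta+f_-'\sin^2\theta=1$, so $\bar m_1=0$. This contradicts $\int\bar m_1=1$ and proves Theorem 3. ∎

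## Appendix E: Discrete-time networks

Tangent vectors obey $v(t+1)=JY(t)v(t)$. Condition on the trajectory up to time $t-1$. Then $v(t)$ is known, and the $h_j(t)$ are independent with laws $\mathcal N(a_j,\sigma^2)$, where $a=J\tanh h(t-1)$.

**Upper bound.** Since $\int\mathrm{sech}^4=4/3$, the conditional mean of $y_j(t)^2$ is at most $4/(3\sqrt{2\pi}\,\sigma)<0.54/\sigma$. Hence

$$
\mathbb E|v(t+1)|^2\le\frac{0.54\,\|J\|^2}\sigma\,\mathbb E|v(t)|^2 ,
$$

which gives the first claim.

**Lower bound.** Let $n$ be a power of two with $\sigma\le n<2\sigma$, and let $\mathsf H$ be an $n\times n$ Hadamard matrix. Take

$$
J=\frac g{\sqrt n}\begin{pmatrix}0&\mathsf H\\ \mathsf H&0\end{pmatrix}.
$$

Start with $v(0)$ equal to one on the first layer and zero on the second. The tangent vector then alternates between the layers, and we consider only the layer that carries it. Let $\kappa(t)$ be the $(n/2)$th largest of the numbers $|v_j(t)|$. Below, $c$ and $C$ denote positive universal constants.

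On this layer $\sum_ja_j^2\le g^2n\le\sigma^2n$. So the set

$$
S=\{j:\ |v_j(t)|\ge\kappa(t),\ |a_j|\le2\sigma\}
$$

has at least $n/4$ elements. For $j\in S$ and all $s\ge0$, we have $\mathbb P(|h_j(t)|\ge s)\le e^{-cs/\sigma}$. Hence the integer

$$
l=\min_{j\in S}\lfloor|h_j(t)|\rfloor
$$

satisfies $\mathbb P(l\ge s)\le e^{-cs/4}$, and $\mathbb E\,l\le C$. Let $j_*$ be the first index that attains the minimum.

Condition further on all the integer parts $\lfloor|h_j(t)|\rfloor$, and on all $h_j(t)$ with $j\ne j_*$. Then $|h_{j_*}(t)|$ has a density on $[l,l+1)$ whose logarithm has slope at most $l+3$ in absolute value. This density is therefore at most $e^{l+3}$.

Put $\bar y=\mathrm{sech}^2l$. For $s\in[l,l+1]$, the derivative of $\mathrm{sech}^2s$ has modulus at least $c\,\bar y\,(s-l)$. For every real $b$ and every $\delta>0$, it follows that

$$
\mathbb P\big(|y_{j_*}+b|\le\delta\bar y\big)\le Ce^{l}\sqrt\delta,
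\qquad\text{and so}\qquad
\mathbb E\log^+\frac{\bar y}{|y_{j_*}+b|}\le C(1+l).
$$

Each new component has the form $v_i(t+1)=\pm g\,n^{-1/2}v_{j_*}(t)\,(y_{j_*}+b_i)$, where $b_i$ is fixed by the conditioning. At least half of these components are at most $\kappa(t+1)$ in modulus. Therefore

$$
\log\kappa(t+1)\ge\log\frac{g\,\bar y\,\kappa(t)}{\sqrt n}-\frac2n\sum_i\log^+\frac{\bar y}{|y_{j_*}+b_i|}.
$$

Take expectations and use $\log\bar y\ge-2l$. This gives

$$
\mathbb E\log\kappa(t+1)\ge\mathbb E\log\kappa(t)+\log(g/\sqrt n)-C .
$$

Since $|v(t)|\ge\kappa(t)$ and $n<2\sigma$, Theorem 4 follows. ∎

## References

1. H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).
2. L. Molgedey, J. Schuchhardt and H. G. Schuster, Phys. Rev. Lett. **69**, 3717 (1992).
3. K. Rajan, L. F. Abbott and H. Sompolinsky, Phys. Rev. E **82**, 011903 (2010).
4. J. Schuecker, S. Goedeke and M. Helias, Phys. Rev. X **8**, 041029 (2018).
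5. R. Engelken, F. Wolf and L. F. Abbott, *Lyapunov spectra of chaotic recurrent neural networks*, arXiv:2006.02427.
6. D. G. Clark, *Lyapunov spectrum of random neural networks*, arXiv:2610.12426.
7. H. A. Wang and W. P. Dai, *Full Lyapunov spectra of random neural networks, Part I*, arXiv:2610.14922.
8. H. Jaeger, GMD Report 148 (2001).
9. F. Flandoli, B. Gess and M. Scheutzow, *Synchronization by noise*, arXiv:1411.1340.
10. J. Culp and W. Nicola, arXiv:2406.06491.
11. R. Engelken, A. Ingrosso, R. Khajeh, S. Goedeke and L. F. Abbott, PLoS Comput. Biol. **18**, e1010590 (2022).
12. A. M. Davie, Int. Math. Res. Not. **2007**, rnm124 (2007).
13. C. Ling and M. Scheutzow, *Expansion and attraction of RDS*, arXiv:2211.14202.
14. G. Da Prato, F. Flandoli, E. Priola and M. Röckner, Ann. Probab. **41**, 3306 (2013).
15. J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, IEEE Trans. Autom. Control **52**, 1391 (2007).
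16. J. Moser, Commun. Pure Appl. Math. **17**, 101 (1964).
17. T. Kato, Math. Ann. **162**, 258 (1966).
18. J. Bedrossian, A. Blumenthal and S. Punshon-Smith, *A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations*, arXiv:2007.15827.
19. P. H. Baxendale and L. Goukasian, Ann. Probab. **30**, 101 (2002).
20. K. K. Lin and L.-S. Young, *Shear-induced chaos*, Nonlinearity **21**, 899 (2008).
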